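\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{The exact trade-off between depth and norm for\\ spectrally constrained ReLU networks}
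\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well ReLU networks with $L$ hidden layers approximate $\alpha$-H\"older functions on $[0,1]^d$ when the width is free and the product of the spectral norms of the weight matrices is at most $K$. For $0<\alpha<3/2$ the worst-case error is $\exp(-(1+o(1))R_\alpha(L,K))$ as $K\to\infty$, uniformly in $L\ge2$, where
\[
R_\alpha(L,K)=\inf_{\max\{1,\alpha\}<s<3/2}\ \frac{\alpha}{s-\alpha}\,\log\frac{K}{|\cos\pi s|^{L}} .
\]
This exponent does not depend on $d$. For Lipschitz functions and $L\gg\log K$ it is asymptotic to $\pi\sqrt{2L\log K}$. For the lower bound we prove that the ReLU has norm exactly $1/|\cos\pi s|$ on the homogeneous Sobolev space of order $s$. The upper bound is attained by networks that alternate the ReLU with a Hilbert transform. As an application, depth of order $\log^2(1/\epsilon)$ is necessary and sufficient for a spectrally normalized discriminator to control the Wasserstein distance down to scale $\epsilon$.
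\end{abstract}

\section{Introduction}

Approximation by deep ReLU networks is well understood when a network is measured by its number of weights or neurons \cite{Yar,LSYZ}. In applications, a network is often very wide and is controlled through the norms of its weight matrices instead. The usual choice is the spectral norm. The product of the spectral norms bounds the Euclidean Lipschitz constant. It enters margin bounds \cite{BFT}, and it is the quantity that is held fixed in Parseval networks \cite{Cisse} and in spectrally normalized GANs \cite{Miyato}. Such constraints restrict what a ReLU network can represent \cite{Huster,Anil}, and one would like to know by how much.

Jiao, Wang and Yang \cite{JWY} made this question quantitative by studying the error on a H\"older ball as a function of the depth $L$ and a norm budget $K$. For the operator norm induced by $\|\cdot\|_\infty$, they obtained the upper bound $K^{-\alpha/(d+1)}$ and, for $d>2\alpha$, the lower bound $(K\sqrt L)^{-2\alpha/(d-2\alpha)}$. They left open the gap between these bounds and the role of the depth, and they asked what happens for other matrix norms.

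In this paper we solve their problem for the spectral norm. Let $\cE_\alpha(L,K)$ be the worst-case uniform error on the unit ball $\cH^\alpha$ of the H\"older space, for networks of any width with $L$ hidden layers and $\prod_\ell\|A_\ell\|\le K$. For $0<\alpha<3/2$, $L\ge0$ and $K\ge1$, put
\begin{equation}\label{R}
R_\alpha(L,K):=\inf_{\max\{1,\alpha\}<s<3/2}\ \frac{\alpha}{s-\alpha}\,\log\frac{K}{|\cos\pi s|^{L}} .
\end{equation}
Our main result, Theorem \ref{main}, says that in every dimension
\[
\log\frac1{\cE_\alpha(L,K)}=(1+o(1))\,R_\alpha(L,K)\qquad\text{as }K\to\infty,\text{ uniformly in }L\ge2 .
\]
It also gives non-asymptotic bounds, which match up to three layers and a factor $O(L^2)$ in the budget. No case is lost by assuming $\alpha<3/2$, since for $\alpha\ge3/2$ the error is zero at bounded depth and budget (Remark \ref{smooth}).

Formula (\ref{R}) gives the rate at which depth can be exchanged for norm. When $L$ is proportional to $\log K$, the error is a power of $K$ whose exponent varies continuously with $L/\log K$. When $L$ is fixed, $R_\alpha(L,K)=\gamma(\log K+L\log\log K)+O(1)$ with $\gamma=2\alpha/(3-2\alpha)$, and the non-asymptotic bounds become
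\[
(K\log^{L+1}K)^{-\gamma}\lesssim\cE_\alpha(L,K)\lesssim(K\log^{L-2}K)^{-\gamma}.
\]
Thus a layer is worth a factor $\log K$ of budget, and four more layers always improve the order of the error. When $L/\log K\to\infty$, there are three regimes:
\begin{equation}\label{regimes}
R_\alpha(L,K)\sim
\begin{cases}
\frac{\alpha}{1-\alpha}\log K, & 0<\alpha<1,\\[2pt]
\pi\sqrt{2L\log K}, & \alpha=1,\\[2pt]
R_\alpha(1,1)\,L, & 1<\alpha<3/2 .
\end{cases}
\end{equation}

The cosine in (\ref{R}) arises in two independent ways. In the lower bound, $1/|\cos\pi s|$ is the largest factor by which a ReLU can increase the homogeneous Sobolev seminorm of order $s$ (Theorem \ref{truncation}). The boundedness of the ReLU on $H^s$ for $s<3/2$ is due to Bourdaud and Meyer \cite{BM}. Musina and Nazarov \cite{MN} studied the pairing of the positive and negative parts of a function in this range. We need the best constant, because it is raised to the power $L$. In the upper bound, we alternate the ReLU with a Hilbert transform. The logarithm of the frequency then performs a random walk whose steps have moment generating function $1/\cos\pi\lambda$.

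The closest earlier results are the following. For the $\infty$-norm, Yang and Zhou \cite{YZ} improved the upper bound of \cite{JWY} to $K^{-2\alpha/(d+3-2\alpha)}$, and Maiale \cite{Maiale} improved it further with a second hidden layer. Frobenius norm constraints are treated in \cite{HFRP}. Shi, Chen, Huang and Wang \cite{SCHW} approximate $\cH^\alpha$ for $\alpha>d/2+1$ while keeping the width and a relaxed version of the spectral norm product bounded. For the spectral norm itself, Goujon \cite{Goujon} proved that ReLU networks with $K=1$ are dense in the $1$-Lipschitz maps. Murari, Furuya and Sch\"onlieb \cite{MFS} proved density for several related architectures, and \cite{Depth} studies how certified radii depend on the depth. To our knowledge, neither the joint dependence of the error on $L$ and $K$ nor the best constant in Theorem \ref{truncation} has been determined before.

Section \ref{sec:NN} defines the networks and develops a calculus for constructing them. Section \ref{sec:approx} states and proves the approximation bounds. Section \ref{sec:GAN} applies them to GANs, and Section \ref{sec:end} lists some open questions.

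\subsection{Notation}

We write $\bN=\{1,2,\dots\}$, $\bN_0=\bN\cup\{0\}$ and $\sigma(x)=\max\{x,0\}$. The Euclidean or Hilbert norm is $|\cdot|$, and $\|A\|$ is the spectral norm of a matrix. Lipschitz constants refer to Euclidean norms. A set is \emph{$\epsilon$-separated} if distinct points of it are at distance at least $\epsilon$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $\alpha$ and fixed bump functions, unless a subscript indicates more. We write $X\lesssim Y$ for $X\le CY$.

\section{Neural networks with spectral norm constraints}\label{sec:NN}

A ReLU network of depth $L$ is a map
\[
\phi=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0,\qquad T_\ell(x)=A_\ell x+b_\ell,
\]
where $\sigma$ acts on each coordinate. Its width is the largest dimension of a hidden layer, and its \emph{norm} is $\prod_{\ell=0}^L\|A_\ell\|$. As in spectral normalization, and unlike in \cite{JWY}, the biases are free. Let $\NN(W,L,K)$ be the set of networks of depth $L$, width at most $W$ and norm at most $K$, and let $\NN(L,K)=\bigcup_W\NN(W,L,K)$. Every member of $\NN(L,K)$ is $K$-Lipschitz. Since $\sigma$ is positively homogeneous, the norm can be distributed among the matrices in any way we like.

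On a finite set of inputs a layer is described by a Gram matrix, as in the kernel view of wide networks \cite{CS}. Let $X\subset\bR^d$ be finite and let $V_X=\{\nu\in\bR^X:\sum_x\nu_x=0\}$. A \emph{family} $h$ on $X$ consists of measurable real functions $h(x)$, $x\in X$, on some measure space, such that all differences $h(x)-h(y)$ are square integrable. Maps $X\to\bR^q$ are examples. For $\nu\in V_X$, set
\begin{equation}\label{Q}
h(\nu):=\sum_x\nu_xh(x),\qquad Q_h(\nu):=|h(\nu)|^2=-\frac12\sum_{x,y}\nu_x\nu_y|h(x)-h(y)|^2 .
\end{equation}
Every nonnegative quadratic form on $V_X$ equals $Q_F$ for some $F:X\to\bR^{|X|}$.

\begin{definition}
For nonnegative quadratic forms $P,P'$ on $V_X$, we write $P\to P'$ if there is a family $h$ with $Q_h\le P$ and $P'\le Q_{\sigma(h)}$.
\end{definition}

We always have $P\to P$: write $P=Q_F$ and add a constant to make $F$ nonnegative. By concatenating families, $P_1\to P_1'$ and $P_2\to P_2'$ imply $aP_1+P_2\to aP_1'+P_2'$ for all $a\ge0$.

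\begin{lemma}\label{finite}
Let $F,G$ be maps from $X$ to Euclidean spaces. If $Q_F=P_0\to P_1\to\dots\to P_L$ and $Q_G\le K^2P_L$, then $G=\phi\circ F$ on $X$ for some $\phi\in\NN(|X|^2,L,K)$.
\end{lemma}
\begin{proof}
By Richter's theorem \cite{Richter}, the integral of an integrable $\bR^m$-valued function is a nonnegative combination of at most $m$ of its values. Let $h$ be a family that gives $P_{\ell-1}\to P_\ell$. The pair $(Q_h,Q_{\sigma(h)})$ is an integral with values in a space of dimension $|X|(|X|-1)$. Hence there are at most $|X|^2$ points $\omega_i$ and weights $c_i\ge0$ such that $h_\ell(x):=(\sqrt{c_i}\,h(x)(\omega_i))_i$ satisfies $Q_{h_\ell}=Q_h$ and $Q_{\sigma(h_\ell)}=Q_{\sigma(h)}$.

If two maps satisfy $Q_{G'}\le a^2Q_{F'}$, then $F'(\nu)\mapsto G'(\nu)$ extends to a linear map $A$ with $\|A\|\le a$, and $G'=AF'+b$ on $X$. Apply this to the pairs $(F,h_1)$, $(\sigma(h_\ell),h_{\ell+1})$ and $(\sigma(h_L),G)$.
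\end{proof}

For $Y\subseteq[0,1]^d$, $G:Y\to\bR^q$ and $L\in\bN$, define
\[
\|G\|_L:=\inf\{K:\ \text{on each finite subset of $Y$, some }\phi\in\NN(L,K)\text{ agrees with }G\}.
\]

\begin{proposition}\label{basic}
For finitely many maps with a common domain, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item $\|G\|_{L+1}\le\|G\|_L$ and $\|\id\|_L\le1$.
\item $\|(G_i)_i\|_L^2\le\sum_i\|G_i\|_L^2$ and $\|\sum_iG_i\|_L\le\sum_i\|G_i\|_L$.
\item If $\phi\in\NN(L',K)$, then $\|\phi\circ G\|_{L+L'}\le K\|G\|_L$. If every $\phi_i$ lies in $\NN(L',K)$, then so does $(y_i)_i\mapsto(\phi_i(y_i))_i$.
\item If $Y$ is finite and $\|G\|_L<K$, then some $\phi\in\NN(|Y|^2,L,K)$ agrees with $G$. If $Y=[0,1]^d$ and $\|G\|_L<K$, then for every $W\in\bN$ some $\phi\in\NN(W,L,K)$ satisfies $\sup_Y|G-\phi|\le2\sqrt d\,KW^{-1/(2d)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
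For (i), a large bias passes bounded inputs through $\sigma$ unchanged. For (ii), run networks of norms $K_i$ side by side. In the first claim place $K_i$ in the first matrix, and in the second place $\sqrt{K_i}$ in both the first and the last matrix. For (iii), merge adjacent affine maps, and use block diagonal matrices. The first claim in (iv) follows from Lemma \ref{finite}, applied to the layers of a normalized network. For the second, interpolate $G$ at the centers of $\lfloor W^{1/(2d)}\rfloor^d$ equal cubes, and note that both $G$ and $\phi$ are $K$-Lipschitz.
\end{proof}

A linear map that adds $m$ numbers has norm $\sqrt m$. This cost disappears if only one of them is nonzero.

\begin{lemma}\label{merge}
For all $m,q\in\bN$ there is a network of depth $2$ and norm at most $4$ that maps $(y_1,\dots,y_m)\in(\bR^q)^m$ to $\sum_iy_i$ whenever at most one $y_i$ is nonzero. For inputs with nonnegative entries, depth $1$ suffices.
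\end{lemma}
\begin{proof}
By Proposition \ref{basic}(iii) we may take $q=1$. The network $y\mapsto2^{1-m}\sum_{\xi\in\{\pm1\}^m}\sigma(\xi\cdot y)$ has norm $2^{m/2}\cdot2^{1-m/2}=2$, and on the inputs in question it returns $|\sum_iy_i|$. For signed inputs, apply it to $\sigma(y)$ and to $\sigma(-y)$ and subtract.
\end{proof}

\section{Approximation of H\"older functions}\label{sec:approx}

We use the H\"older ball of \cite{JWY}. Write $\alpha=r+\beta$ with $r\in\bN_0$ and $\beta\in(0,1]$. Then $\cH^\alpha$ consists of the functions on $\bR^d$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose partial derivatives of order $r$ are $\beta$-H\"older with constant $1$ for $\|\cdot\|_\infty$. Put
\[
\cE_\alpha(L,K):=\sup_{f\in\cH^\alpha}\ \inf_{\phi\in\NN(L,K)}\|f-\phi\|_{C([0,1]^d)} .
\]

\begin{theorem}\label{main}
Let $d\in\bN$ and $0<\alpha<3/2$, and define $R_\alpha$ by (\ref{R}). There is $C=C(d,\alpha)\ge1$ such that:
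\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item For all $L\ge2$ and $K\ge e$,
\[
\cE_\alpha(L,CL^2K)\le C\,e^{-R_\alpha(L-2,K)} .
\]
\item For all $L\ge1$ and $K\ge1$,
\[
\cE_\alpha(L,K)\ge C^{-1}e^{-R_\alpha(L+1,CK)} .
\]
\item The exponent is exact, uniformly in the depth:
\[
\lim_{K\to\infty}\ \sup_{L\ge2}\ \left|\frac{\log(1/\cE_\alpha(L,K))}{R_\alpha(L,K)}-1\right|=0 .
\]
\end{enumerate}
\end{theorem}

By Proposition \ref{basic}(iv), the error $2\cE_\alpha(L,K)$ is attained with width $C(K/\cE_\alpha(L,K))^{2d}$. We prove (1) in Section \ref{sec:upper} and (2) in Section \ref{sec:lower}. These give (3) unless $L$ is very large compared with $K$. That range needs the separate construction of Section \ref{sec:lip}, and the proof is completed in Section \ref{sec:exact}.

\subsection{Upper bounds}\label{sec:upper}

Let $Z$ be a random variable with density $1/(2\pi\cosh(z/2))$. For $|\lambda|<1/2$,
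\[
\bE e^{\lambda Z}=\frac1\pi\int_0^\infty\frac{r^{\lambda-1/2}}{1+r}\,dr=\frac1{\cos\pi\lambda}.
\]
Let $S_n$ be the sum of $n$ independent copies of $Z$, with $S_0=0$. For $t\ge0$, put
\begin{equation}\label{Lambda}
\Lambda_n(t):=\sup_{0\le\lambda<1/2}\big(\lambda t+n\log\cos\pi\lambda\big),\qquad B_n(t):=\sqrt{1+\min\{n,\Lambda_n(t)\}}\ e^{\Lambda_n(t)} .
\end{equation}
Both functions are nondecreasing in $t$, and $\Lambda_0(t)=t/2$. For $n\ge1$ the supremum is attained where $n\pi\tan\pi\lambda=t$, and $\Lambda_n(t)=n\Lambda_1(t/n)$ is strictly convex. Since $\log\cos x\le-x^2/2$,
\begin{equation}\label{gauss}
\Lambda_n(t)\le\frac{t^2}{2\pi^2n}.
\end{equation}
Fix $n\in\bN_0$, and define
\[
\delta:=\frac1{4\sqrt{n+1}},\qquad p(t):=\bE\min\big\{e^{\delta(t-S_n)},\,e^{(S_n-t)/2}\big\},\quad t\in\bR .
\]
The next lemma contains the main construction. Informally, it says that $n+1$ layers deliver gradient amplitude $p(t)$ at frequency $e^t$. We write $\widehat\nu(\xi)=\sum_x\nu_xe^{-i\xi\cdot x}$.

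\begin{lemma}\label{cascade}
For every finite $X\subset[0,1]^d$, a chain of $n+1$ arrows leads from $C\sqrt{n+1}\,Q_\id$ to the form
\[
P(\nu):=\int_{\bR^d}p(\log|\xi|)^2\,|\widehat\nu(\xi)|^2\,|\xi|^{-d-2}\,d\xi .
\]
\end{lemma}
\begin{proof}
Let $a:\bR\to\bR$ be locally absolutely continuous with $a'\in L^2$. Consider the family $x\mapsto a(v\cdot x-t)$, indexed by $(v,t)\in\mathbb S^{d-1}\times\bR$, and denote its form by $P[a]$. Plancherel's theorem in $t$ and polar coordinates give
\begin{equation}\label{ridge}
P[a](\nu)=\frac1\pi\int_{\bR^d}\big|\widehat{a'}(|\xi|)\big|^2\,|\widehat\nu(\xi)|^2\,|\xi|^{-d-1}\,d\xi .
\end{equation}
In particular, $P[a]$ depends only on the modulus of $\widehat{a'}$.

Put $\beta=\frac12+\delta$ and $\theta=\pi\delta$. Define nonnegative functions $u_\ell\in L^2(\bR)$ that vanish on $(-\infty,0]$ and are given for $x>0$ by
\begin{equation}\label{carleman}
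u_0(x)=(1+x)^{-\beta},\qquad u_{\ell+1}(x)=\frac1\pi\int_0^\infty\frac{u_\ell(y)}{x+y}\,dy=\bE\big[e^{Z/2}u_\ell(e^Zx)\big].
\end{equation}
The last equality is the substitution $y=e^zx$. It writes Carleman's operator as an average of isometries of $L^2$. Let $a_\ell(x)=\int_0^xu_\ell$.

\textbf{Step 1}: $C\delta^{-1}Q_\id\to P[a_0]$. Let $h$ be the family $x\mapsto v\cdot x-r$, indexed by $(v,r)\in\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$. Then $Q_h=CQ_\id$. Given $\nu\in V_X$, let $g_v(r)=\sum_x\nu_x\sigma(v\cdot x-r)$ for $|r|\le\sqrt d$, and $g_v(r)=0$ otherwise. Taylor's formula at the point $-\sqrt d-t$ gives, for almost every $t$,
\[
\sum_x\nu_xa_0(v\cdot x-t)=u_0(-\sqrt d-t)\sum_x\nu_x\,v\cdot x+\int g_v(t+y)\,du_0(y).
\]
We have $\|u_0\|_2^2=1/(2\delta)$, and the measure $du_0$ has total variation $2$. Hence $P[a_0]\le C\delta^{-1}(Q_\id+Q_{\sigma(h)})$, which proves the claim.

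\textbf{Step 2}: $P[a_\ell]\to\cos^2\theta\,P[a_{\ell+1}]$. Let $Hu(x)=\frac1\pi\,\mathrm{p.v.}\int\frac{u(y)}{x-y}dy$ be the Hilbert transform. We first show that
\begin{equation}\label{sign}
Hu_\ell\le u_\ell\tan\theta\quad\text{almost everywhere on }(0,\infty).
\end{equation}
The classical formula $\mathrm{p.v.}\int_0^\infty\frac{w^{-\beta}}{1-w}dw=\pi\cot\pi(1-\beta)=\pi\tan\theta$ gives, for $x>0$,
\[
Hu_0(x)=u_0(x)\tan\theta-\frac1\pi\int_{-1}^0\frac{(1+y)^{-\beta}}{x-y}\,dy\le u_0(x)\tan\theta .
\]
The operator $H$ is bounded on $L^2$ and commutes with positive dilations. So (\ref{carleman}) gives (\ref{sign}) by induction.

Now set
\[
h_\ell(x):=\int_0^x(\cos\theta\,Hu_\ell-\sin\theta\,u_\ell).
\]
The operator $\cos\theta\,H-\sin\theta$ has a Fourier multiplier of modulus one, so $P[h_\ell]=P[a_\ell]$. For $x>0$, (\ref{sign}) gives $h_\ell(x)\le0$, while $Hu_\ell(-x)=-u_{\ell+1}(x)$ gives $h_\ell(-x)=\cos\theta\,a_{\ell+1}(x)\ge0$. Therefore
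\[
\sigma(h_\ell(x))=\cos\theta\ a_{\ell+1}(-x),\qquad x\in\bR,
\]
and $P[\sigma(h_\ell)]=\cos^2\theta\,P[a_{\ell+1}]$.

\textbf{Step 3}: $P[a_n]\ge cP$. For $x>0$ we have $u_0(x)=\Gamma(\beta)^{-1}\int_0^\infty e^{-r(1+x)}r^{\beta-1}dr$. So for $\omega>0$,
\[
-\sqrt\omega\,\operatorname{Im}\widehat u_0(\omega)=\frac{\sqrt\omega}{\Gamma(\beta)}\int_0^\infty\frac{\omega\,e^{-r}r^{\beta-1}}{r^2+\omega^2}\,dr\ge c\min\{\omega^\delta,\omega^{-1/2}\},
\]
where we kept only $r\le\min\{\omega,1\}$ and used $1/2<\beta\le3/4$. By (\ref{carleman}), $\widehat u_n(\omega)=\bE[e^{-S_n/2}\widehat u_0(e^{-S_n}\omega)]$. Taking imaginary parts yields $\sqrt\omega\,|\widehat u_n(\omega)|\ge c\,p(\log\omega)$, and (\ref{ridge}) gives the claim.

Finally, $\cos^{2n}\theta\ge c$, because $\theta\le\pi/4$ and $n\theta^2\le\pi^2/16$. The three steps now prove the lemma.
\end{proof}

\begin{lemma}\label{tail}
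If $t\ge0$ and $t-\sqrt n\le t'\le t$, then $p(t')\ge c/B_n(t)$.
\end{lemma}
\begin{proof}
Since $p(t')\ge e^{-\delta(t-t')}p(t)$, we may take $t'=t$. For $n=0$ we have $p(t)=e^{-t/2}=1/B_0(t)$.

Let $n\ge1$, let $f$ be the density of $S_n$, and choose $\lambda$ with $n\pi\tan\pi\lambda=t$. The tilted density $g(y)=e^{\lambda y}f(y)\cos^n\pi\lambda$ has mean $t$ and standard deviation $v=\pi\sqrt n/\cos\pi\lambda$. It is log-concave, because $1/\cosh$ is log-concave and convolution preserves this property. There is an absolute constant $c_0>0$ such that every log-concave density with mean $0$ and variance $1$ is at least $c_0$ on $[-c_0,c_0]$ \cite[Theorem 5.14]{LV}. Since $f(t+y)=e^{-\Lambda_n(t)-\lambda y}g(t+y)$, we get
\[
p(t)\ge e^{-\Lambda_n(t)}\,\frac{c_0}v\int_0^{c_0v}\big(e^{-(\lambda+\delta)y}+e^{-(1/2-\lambda)y}\big)dy\ge\frac{c\,e^{-\Lambda_n(t)}}{1+v\min\{\lambda+\delta,\frac12-\lambda\}} .
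\]
The denominator is at most $C(1+\lambda\sqrt n)$. This is clear for $\lambda\le1/4$, and for $\lambda>1/4$ it follows from $\cos\pi\lambda\ge1-2\lambda$. Finally, with $x=\pi\lambda$ we have $\Lambda_n(t)=n(x\tan x+\log\cos x)\ge nx^2/2$. Thus $n\lambda^2\le\min\{n,\Lambda_n(t)\}$.
\end{proof}

We can now compute all bump functions of a given scale at once. For a compactly supported map $\psi$ of class $C^{2d+2}$ on $\bR^d$, possibly vector valued, and for $N>0$, let
\[
\Psi_N(x):=\big(N^{-1}\psi(Nx-k)\big)_{k\in\bZ^d},\qquad x\in[0,1]^d .
\]
All but finitely many coordinates vanish identically. The supports have bounded overlap, so $\Psi_N$ is $C$-Lipschitz.

\begin{proposition}\label{bumps}
For all $n\in\bN_0$ and $t\ge0$, with $j$ running over integers,
\[
\big\|(\Psi_{e^{t-j}})_{0\le j\le\sqrt n}\big\|_{n+1}\le C(n+1)^{1/4}B_n(t).
\]
\end{proposition}
\begin{proof}
Fix $X$ and $\nu\in V_X$, and let $g(y)=\sum_x\nu_x\psi(Nx-y)$. The Sobolev embedding on unit cubes gives $\sum_k|g(k)|^2\le C\|g\|_{H^d}^2$. Also $|\widehat g(\eta)|\le C(1+|\eta|)^{-2d-2}|\widehat\nu(N\eta)|$. With $\tau=\log|\xi|$, it follows that
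\[
Q_{\Psi_N}(\nu)\le CN^{-d-2}\int\Big(1+\frac{|\xi|}N\Big)^{-d-4}|\widehat\nu(\xi)|^2d\xi\le C\int e^{-2|\tau-\log N|}\,|\widehat\nu(\xi)|^2|\xi|^{-d-2}d\xi .
\]
By its definition, $p$ satisfies $p(\tau)\ge e^{-|\tau-t'|/2}p(t')$. So Lemma \ref{tail} gives $e^{-|\tau-t+j|}\le CB_n(t)^2p(\tau)^2$ for $0\le j\le\sqrt n$. Since $\sum_je^{-|\tau-t+j|}\le C$, we obtain $\sum_jQ_{\Psi_{e^{t-j}}}\le CB_n(t)^2P$. Now apply Lemmas \ref{cascade} and \ref{finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix compactly supported wavelets of class $C^{2d+2}$. By \cite[Chapters 3 and 6]{Meyer}, every $f\in\cH^\alpha$ with $\alpha<2$ has a uniformly convergent expansion
\[
f=\sum_{j\ge0}f_j,\qquad f_j(x)=\sum_\psi\sum_{k\in\bZ^d}c_{j,\psi,k}\,\psi(2^jx-k),\qquad|c_{j,\psi,k}|\le C2^{-j\alpha}.
\]
Here $\psi$ runs over a fixed finite set, which includes the scaling function. In particular $|f_j|\le C2^{-j\alpha}$.

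Write each $\psi$ as a difference of two nonnegative compactly supported $C^{2d+2}$ functions. Split the indices $k$ by the sign of the coefficient and by their residues modulo a large fixed integer. Then $f_j$ is a signed sum of at most $C$ functions of the form $\sum_kc_k\psi(2^jx-k)$, in each of which $\psi\ge0$, $0\le c_k\le C2^{-j\alpha}$, and the nonzero terms have disjoint supports. Such a function is obtained from $\Psi_{2^j}$ by a diagonal matrix of norm at most $C2^{j(1-\alpha)}$, followed by the depth-one network of Lemma \ref{merge}. With $t_j=j\log2$, Proposition \ref{bumps} gives, for every $n\in\bN_0$,
\begin{equation}\label{level}
\|f_j\|_{n+2}\le C(n+1)^{3/4}e^{g_n(t_j)},\qquad g_n(t):=(1-\alpha)t+\Lambda_n(t).
\end{equation}

Take $n=L-2$ and $t_*=R_\alpha(n,K)/\alpha$. Substituting $s=1+\lambda$, we have
\[
g_n(t)=\sup_{1<s<3/2}\big((s-\alpha)t+n\log|\cos\pi s|\big),
\]
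so $g_n(t_*)\le\log K$. Since $g_n$ is convex and $g_n(0)=0$, it follows that $g_n(t)\le(t/t_*)\log K$ on $[0,t_*]$. Any fixed choice of $s$ in (\ref{R}) shows that $t_*\le CL\log K$. Summing a geometric series, we get
\[
\Big\|\sum_{t_j\le t_*}f_j\Big\|_L\le CL^{3/4}K\Big(1+\frac{t_*}{\log K}\Big)\le CL^2K .
\]
The omitted terms add up to at most $Ce^{-\alpha t_*}$ in the uniform norm. Proposition \ref{basic}(iv) finishes the proof.
\end{proof}

\begin{remark}\label{smooth}
From $\cos\pi\lambda\le\pi(\frac12-\lambda)$ we get $\Lambda_2(t)\le t/2-2\log t+C$. For $\alpha=3/2$, (\ref{level}) therefore gives $\|f_j\|_4\le C(1+j)^{-2}$, which is summable. Hence $\cE_\alpha(4,C)=0$ for every $\alpha\ge3/2$.
\end{remark}

\subsection{Upper bounds for very deep networks}\label{sec:lip}

For Lipschitz functions, adding the wavelet levels one at a time costs a power of $L$ in the norm. In this section we remove that cost. The argument is an induction over vector valued maps. For a finite set $X$, let
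\[
M_L(X):=\sup\{\|F\|_L:\ q\in\bN,\ F:X\to\bR^q\text{ is $1$-Lipschitz}\}.
\]
We first show that extra depth reduces any bound on $M_L(X)$ to nearly $1$. The proof moves a Gram matrix along a segment with the help of a small auxiliary state, an idea used by Belovs and Yolcu \cite{BY} for quantum query algorithms. It also uses tensor powers in the way that Krivine \cite{Krivine} did for Grothendieck's inequality.

\begin{lemma}\label{improve}
Let $J\ge1$, $M\ge1$ and $0<\epsilon\le1$, and let $X\subset[0,1]^d$ be $e^{-J}$-separated. If $M_L(X)\le M$, then $M_{L+n}(X)\le1+2\epsilon$ for all $n\ge C_\epsilon M^4J^2$.
\end{lemma}
\begin{proof}
Let $F:X\to\bR^q$ be $1$-Lipschitz, let $G(x)=(1+\epsilon)x$, and put
\[
\Delta(x,y):=|G(x)-G(y)|^2-|F(x)-F(y)|^2 .
\]
Then $2\epsilon|x-y|^2\le\Delta(x,y)\le4|x-y|^2$.

\textbf{Step 1}: We construct maps $a,b$ from $X$ to the nonnegative functions in an $L^2$ space, with Lipschitz constants at most $C_\epsilon\sqrt J$, such that
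\begin{equation}\label{factor}
\Delta(x,y)=4\langle a(x),b(y)\rangle,\qquad x,y\in X .
\end{equation}
Let $\tau\in(0,1/4]$ be small, depending on $\epsilon$. For $\omega=(z,z')\in\bR^d\times\bR^d$ with $r=|z-z'|>0$, put
\[
\varphi_\omega(x)=\sigma\Big(1-\frac{|x-z|}{\tau r}\Big),\qquad\varphi'_\omega(y)=\sigma\Big(1-\frac{|y-z'|}{\tau r}\Big).
\]
If both are positive, then $r/2\le|x-y|\le3r/2$. The measure $r^{-2d}dz\,dz'$ is invariant under similarities of $\bR^d$. So a constant multiple $\mu$ of it satisfies $\int\varphi_\omega(x)\varphi'_\omega(y)\,d\mu=1$ for all $x\ne y$.

Keep only those $\omega$ for which $\varphi_\omega(x_\omega)\varphi'_\omega(y_\omega)>0$ for some $x_\omega,y_\omega\in X$, and take the first such pair in a fixed order. These $\omega$ have $e^{-J}/2\le r\le2\sqrt d$. Hence, for each $x$,
\begin{equation}\label{overlap}
\mu\{\omega:\varphi_\omega(x)+\varphi'_\omega(x)>0\}\le C_\epsilon\int_{e^{-J}/2}^{2\sqrt d}\frac{dr}r\le C_\epsilon J .
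\end{equation}

Fix $\omega$, and let $x,y\in X$ satisfy $\varphi_\omega(x)>0$ and $\varphi'_\omega(y)>0$. Let $\Phi=(G,F)$, and let $E$ be the diagonal matrix with $d$ entries $1$ followed by $q$ entries $-1$. Put
\[
w=\Phi(x_\omega)-\Phi(y_\omega),\quad u=\Phi(x)-\Phi(x_\omega),\quad v=\Phi(y)-\Phi(y_\omega),\quad\Delta_\omega=\langle w,Ew\rangle .
\]
Expanding $\Delta(x,y)=\langle w+u-v,E(w+u-v)\rangle$ gives $\Delta(x,y)=\Delta_\omega(1+\langle U(x),V(y)\rangle)$, where
\[
U(x)=\Big(\frac14,\ \frac{4\langle u+2w,Eu\rangle}{\Delta_\omega},\ \frac{\sqrt2\,u}{\sqrt{\Delta_\omega}}\Big),\qquad V(y)=\Big(\frac{4\langle v-2w,Ev\rangle}{\Delta_\omega},\ \frac14,\ -\frac{\sqrt2\,Ev}{\sqrt{\Delta_\omega}}\Big).
\]
We have $\epsilon r^2/2\le\Delta_\omega\le9r^2$, $|w|\le5r$ and $|u|,|v|\le6\tau r$. Thus $|U|,|V|\le1/2$ if $\tau$ is small enough, and $U,V$ are $(C_\epsilon/r)$-Lipschitz. Define
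\[
\widetilde U=\big(k^{-1/2}U^{\otimes k}\big)_{k\ge1},\qquad\widetilde V=\big((-1)^{k-1}k^{-1/2}V^{\otimes k}\big)_{k\ge1},
\]
so that $\langle\widetilde U,\widetilde V\rangle=\log(1+\langle U,V\rangle)$.

Let $\mathsf g$ be an isonormal Gaussian process on this space of tensors, and put $\mathsf e(\zeta)=\exp(\mathsf g(\zeta)-|\zeta|^2/2)$. Then $\mathsf e(\zeta)>0$ and $\bE[\mathsf e(\zeta)\mathsf e(\zeta')]=e^{\langle\zeta,\zeta'\rangle}$. In particular, $\mathsf e(\zeta)$ has the same inner products as $(\zeta^{\otimes k}/\sqrt{k!})_{k\ge0}$. On a ball of radius $\rho$ we have $|\zeta^{\otimes k}-\zeta'^{\otimes k}|\le k\rho^{k-1}|\zeta-\zeta'|$. So $U\mapsto\mathsf e(\widetilde U)$ and $V\mapsto\mathsf e(\widetilde V)$ are bounded and Lipschitz from the ball of radius $1/2$ to $L^2(\bP)$, with absolute constants. Define elements of $L^2(\mu\otimes\bP)$ by
\[
a(x)=\tfrac12\sqrt{\Delta_\omega}\,\varphi_\omega(x)\,\mathsf e(\widetilde U(x)),\qquad b(y)=\tfrac12\sqrt{\Delta_\omega}\,\varphi'_\omega(y)\,\mathsf e(\widetilde V(y)),
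\]
with the value zero where the cutoff vanishes. They satisfy (\ref{factor}). For each fixed $\omega$ they are $C_\epsilon$-Lipschitz from $X$ to $L^2(\bP)$, and (\ref{overlap}) gives the Lipschitz bound $C_\epsilon\sqrt J$.

\textbf{Step 2}: We pass from $G$ to $F$ in $n$ layers. Taking $x=y$ in (\ref{factor}) shows that $a(x)b(x)=0$ almost everywhere. By (\ref{Q}) and (\ref{factor}), $Q_F(\nu)-Q_G(\nu)=2\langle a(\nu),b(\nu)\rangle$. Let $\theta=n^{-1/2}$ and $h=\sqrt\theta\,(a-\theta b)$. Then $\sigma(h)=\sqrt\theta\,a$, and
\[
Q_h\le2\theta(Q_a+Q_b),\qquad Q_{\sigma(h)}-Q_h=\frac{Q_F-Q_G-\theta Q_b}n .
\]
For $0\le\ell\le n$, put
\[
P_\ell=\Big(1-\frac\ell n\Big)Q_G+\frac\ell nQ_F+\Big(3-\frac\ell n\Big)\theta\,(Q_a+Q_b).
\]
Since $P_\ell\ge Q_h$, for $\ell<n$ we have $P_\ell=(P_\ell-Q_h)+Q_h\to P_\ell-Q_h+Q_{\sigma(h)}\ge P_{\ell+1}$. Also $P_n\ge Q_F$. The map $(a,b)$ takes finitely many values, so we may regard it as a map to a Euclidean space. Lemma \ref{finite} and Proposition \ref{basic} now give
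\[
\|F\|_{L+n}^2\le\|G\|_L^2+3\theta\,\|(a,b)\|_L^2\le(1+\epsilon)^2+C_\epsilon M^2Jn^{-1/2}.
\]
This is at most $(1+2\epsilon)^2$ for $n\ge C_\epsilon M^4J^2$.
\end{proof}

For $J\ge1$, let $D(J)$ be the least $L$ such that $M_L(X)\le2$ for every $e^{-J}$-separated $X\subset[0,1]^d$. It is nondecreasing in $J$. Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\bZ^d}\chi(\cdot-k)=1$.

The number $D(J)$ is finite. Indeed, for $N=2\sqrt d\,e^J$ each function $\chi(N\cdot-k)$ is nonzero at no more than one point of $X$. So every $1$-Lipschitz map on $X$ is an affine image of $\Psi_N$, with $\psi=\chi$, under a matrix of norm at most $C_J$. Proposition \ref{bumps} gives $M_1(X)\le C_J$, and Lemma \ref{improve} applies.

The next lemma runs many local networks in parallel.

\begin{lemma}\label{local}
Let $m,n\in\bN$ with $n\ge m^2$, let $t\ge0$, and let $X\subset[0,1]^d$ be $e^{-t-m}$-separated. Every $1$-Lipschitz map $F:X\to\bR^q$ with $|F|\le e^{-t}$ has a $C$-Lipschitz extension $G$ to $[0,1]^d$ such that
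\[
\|G\|_{n+D(2m)+4}\le C\,(n/m^2)^{1/4}B_n(t).
\]
\end{lemma}
\begin{proof}
We use $\Psi_N$ with $\psi=(\psi_1,\psi_2)$. Here $\psi_1\in C_c^\infty(\bR^d;\bR^d)$ is the identity on $[-1,1]^d$, and $\psi_2=2\sqrt2\,\erf^{-1}(\chi/2)$. Fix $0\le j<m$ and $N=e^{t-j}$. We construct $\Phi_j\in\NN(D(2m)+3,C)$ with $\Phi_j\circ\Psi_N=F$ on $X$.

Since $|F|\le1/N$, the map $\widetilde F=(F,\sqrt{4N^{-2}-|F|^2})$ is $(2/\sqrt3)$-Lipschitz, and it has constant length $2/N$. The set $X_k=\{x\in X:Nx-k\in[-1,1]^d\}$ becomes $e^{-2m}$-separated when its cube is rescaled to $[0,1]^d$. Rescaling inputs and outputs by the same factor preserves the norm of a network. Hence there is $\phi_k\in\NN(D(2m),3)$ with $\phi_k(x-k/N)=\widetilde F(x)$ on $X_k$. From $\Psi_N(x)$ we compute, in parallel over $k$,
\[
y_k=\phi_k\big(N^{-1}\psi_1(Nx-k)\big),\qquad r_k=N^{-1}\psi_2(Nx-k)\ge0 .
\]

Let $g$ be a standard Gaussian vector in $\bR^{q+1}$. For $r\ge0$, Gaussian integration by parts gives
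\[
\bE\big[g\,\big(\sigma(g\cdot y+r)-\sigma(g\cdot y-r)\big)\big]=y\,\bP(|g\cdot y|<r).
\]
The left side is a ReLU layer between two linear maps of norm at most $\sqrt2$. By Lemma \ref{finite}, it agrees on any finite set of inputs with a member of $\NN(1,2)$. Applied to $(y_k,r_k)$, it returns $\frac12\chi(Nx-k)\widetilde F(x)$ for every $x\in X$. For $x\in X_k$ this follows from $|y_k|=2/N$ and the choice of $\psi_2$, and for $x\notin X_k$ it follows from $r_k=0$.

Within each residue class of $k$ modulo $2$, at most one of these vectors is nonzero. We add them by Lemma \ref{merge}, add the $2^d$ classes, multiply by $2$ and drop the last coordinate. This defines $\Phi_j$.

Let $G=m^{-1}\sum_{j<m}\Phi_j\circ\Psi_{e^{t-j}}$. It extends $F$ and is $C$-Lipschitz. The map that averages $m$ vectors has norm $m^{-1/2}$, so Proposition \ref{bumps} gives the stated bound.
\end{proof}

\begin{proposition}\label{quadratic}
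$D(J)\le CJ^2$ for all $J\ge1$.
\end{proposition}
\begin{proof}
Let $m\in\bN$, let $X$ be $e^{-3m}$-separated, and let $F$ be $1$-Lipschitz on $X$. Choose $\phi\in\NN(D(2m),3)$ that agrees with $F$ on a maximal $e^{-2m}$-separated subset of $X$. Then $(F-\phi)/4$ is $1$-Lipschitz and bounded by $e^{-2m}$ on $X$. Apply Lemma \ref{local} to it with $t=2m$ and $n=m^2$. By (\ref{gauss}), $B_n(t)\le C$. Thus $M_L(X)\le C$ for $L=D(2m)+m^2+4$.

Lemma \ref{improve} with $\epsilon=1/2$ now yields $D(3m)\le D(2m)+Cm^2$. Taking $m=\lceil J/3\rceil$, we get $D(J)\le D(3J/4)+CJ^2$ for $J\ge24$. Iteration proves the claim.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Fix $1<s<3/2$. Let $\mathcal P$ be the space of continuous piecewise linear functions on $\bR$, with finitely many pieces, that equal a single constant outside a bounded interval. On $\mathcal P$, define
\[
\langle a,b\rangle_s:=\frac1{2\pi}\int_\bR|\omega|^{2s-2}\,\widehat{a'}(\omega)\,\overline{\widehat{b'}(\omega)}\,d\omega,\qquad[a]_s^2:=\langle a,a\rangle_s .
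\]
The integral converges because $s<3/2$. We use the same notation for smooth compactly supported functions.

\begin{theorem}\label{truncation}
For every $h\in\mathcal P$,
\[
[\sigma(h)]_s\le\frac{[h]_s}{|\cos\pi s|}.
\]
The constant is the best possible.
\end{theorem}

\begin{proof}
We prove the inequality here, and its optimality in Remark \ref{optimal}.

Let $\eta$ be a trapezoid function equal to $1$ on $[-1,1]$. For large $R$, multiplication by $\eta(\cdot/R)$ changes $h$ and $\sigma(h)$ by fixed multiples of $\eta(\cdot/R)-1$. Since $[\eta(\cdot/R)]_s^2=R^{1-2s}[\eta]_s^2\to0$, we may assume that $h$ has compact support. Then $\{h\ne0\}$ is a finite union of disjoint bounded open intervals.

For an interval $I=(p,q)$, put
\[
m(x)=\frac{x-p}{q-x},\qquad\rho_I(x):=\frac{|m(x)|}{m'(x)}=\frac{|x-p|\,|x-q|}{q-p}.
\]
The map $m$ sends $I$ onto $(0,\infty)$, and it sends the complement of $\overline I$ onto $(-\infty,0)$ with one point removed. It satisfies
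\begin{equation}\label{mobius}
|m(x)-m(y)|^2=m'(x)\,m'(y)\,|x-y|^2 .
\end{equation}

\textbf{Step 1}: A Hardy inequality. We claim that every $a\in\mathcal P$ supported in $\overline I$ satisfies
\begin{equation}\label{hardy}
\frac{\Gamma(s+\frac12)^2}\pi\int_Ia^2\rho_I^{-2s}\le[a]_s^2 .
\end{equation}
By dilation, mollification and Fatou's lemma, it suffices to prove this for $a\in C_c^\infty(I)$. Define $b\in C_c^\infty(0,\infty)$ by $b(m(x))=m'(x)^{s-1/2}a(x)$. Then $\int_0^\infty b^2x^{-2s}dx=\int_Ia^2\rho_I^{-2s}$.

We also have $[b]_s=[a]_s$, which is the conformal invariance of this seminorm. To verify it, let $s$ vary. For $-1/2<s<0$, the integral $\int|\omega|^{2s}\widehat b(\omega)\widehat b(-\omega)d\omega$ is a constant multiple of $\iint b(x)b(y)|x-y|^{-1-2s}dx\,dy$. By (\ref{mobius}) it equals the same integral for $a$. Both integrals are analytic in $s$ for $\operatorname{Re}s>-1/2$, so they agree on that whole half-plane.

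What remains is the classical inequality on the half-line \cite[Theorem 329]{HLP}. The Riemann--Liouville derivative $g$ of order $s$ of $b$ is supported in $[0,\infty)$. It satisfies $\|g\|_2=[b]_s$ and
\[
x^{-s}b(x)=\frac1{\Gamma(s)}\int_0^1(1-r)^{s-1}g(rx)\,dr .
\]
Since $\|g(r\cdot)\|_2=r^{-1/2}\|g\|_2$, Minkowski's inequality gives $\|x^{-s}b\|_2\le\sqrt\pi\,\Gamma(s+\frac12)^{-1}[b]_s$. This proves (\ref{hardy}).

\textbf{Step 2}: Pairing of disjoint pieces. Away from the origin, the inverse Fourier transform of $|\omega|^{2s}$ is $\kappa_s|x|^{-1-2s}$, where
\[
\kappa_s=-\frac{\Gamma(2s+1)\sin\pi s}\pi>0 .
\]
So if $a,b\in\mathcal P$ are nonnegative and supported in bounded intervals with disjoint interiors, then
\begin{equation}\label{cross}
\langle a,b\rangle_s=\kappa_s\iint\frac{a(x)\,b(y)}{|x-y|^{1+2s}}\,dx\,dy\ge0 ;
\end{equation}
compare \cite{MN}. If the intervals touch, translate one away from the other and use monotone convergence.

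Now let $a=\sigma(h)$ and $b=\sigma(-h)$. Define $\rho=\rho_I$ on each component $I$ of $\{h\ne0\}$. By (\ref{cross}) and (\ref{hardy}),
\begin{equation}\label{hardy2}
[a]_s^2\ge\sum_I[a\mathbf 1_I]_s^2\ge\frac{\Gamma(s+\frac12)^2}\pi\int a^2\rho^{-2s},
\end{equation}
and the same holds for $b$.

\textbf{Step 3}: Schur's test. If $y$ lies in a component $I'\ne I$, then
\[
\rho(y)\le\operatorname{dist}(y,\partial I')\le\operatorname{dist}(y,I)\le\rho_I(y).
\]
For $x\in I$, the substitution $z=-m(y)$ and (\ref{mobius}) therefore give
\[
\int_{\{h\ne0\}\setminus I}\frac{\rho(y)^{s-1/2}}{|x-y|^{1+2s}}\,dy\le m'(x)^{s+1/2}\int_0^\infty\frac{z^{s-1/2}\,dz}{(m(x)+z)^{1+2s}}=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)}\,\rho(x)^{-s-1/2}.
\]
By bilinearity, (\ref{cross}) holds for the present $a$ and $b$. Apply the Cauchy--Schwarz inequality to it with the weight $(\rho(y)/\rho(x))^{s-1/2}$, and then use (\ref{hardy2}). The result is
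\begin{equation}\label{angle}
\langle a,b\rangle_s\le\kappa_s\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)}\Big(\int a^2\rho^{-2s}\Big)^{1/2}\Big(\int b^2\rho^{-2s}\Big)^{1/2}\le|\sin\pi s|\,[a]_s[b]_s .
\end{equation}
Hence $[h]_s^2=[a-b]_s^2\ge[a]_s^2-2|\sin\pi s|\,[a]_s[b]_s+[b]_s^2\ge\cos^2(\pi s)\,[a]_s^2$.
\end{proof}

\begin{corollary}\label{fourier}
There is an absolute constant $C_0$ such that for every scalar $\phi\in\NN(L,K)$, $x'\in\bR^{d-1}$, $N\in\bN$ and $1<s<3/2$,
\[
\Big|\int_0^1\phi(t,x')\cos(2\pi Nt)\,dt\Big|\le\frac{C_0K}{|\cos\pi s|^{L+1}}\,N^{-s}.
\]
\end{corollary}
\begin{proof}
Let $\gamma(t)=\sigma(1-|t|)$. From $|\widehat\gamma(\omega)|\le\min\{1,4\omega^{-2}\}$ we get $[\gamma]_s\le C(3-2s)^{-1/2}\le C/|\cos\pi s|$. Along the path $t\mapsto(\gamma(t),x')$, every neuron is a function in $\mathcal P$.

For a vector $h$ of such functions, put $[h]_s^2=\sum_i[h_i]_s^2$. Then $[Ah+b]_s\le\|A\|\,[h]_s$. By Theorem \ref{truncation}, the function $g(t)=\phi(\gamma(t),x')$ satisfies $[g]_s\le K|\cos\pi s|^{-L}[\gamma]_s$.

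Let $u(t)=1-\cos2\pi Nt$ on $[0,1]$ and $u=0$ elsewhere. The integral in the statement equals $(2\pi N)^{-2}\int gu''$. By Plancherel's theorem and H\"older's inequality,
\[
\Big|\int gu''\Big|=\Big|\int g'u'\Big|\le[g]_s\,\|u\|_2^{s-1}\|u'\|_2^{2-s}\le C\,[g]_s\,N^{2-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
There is $c_\alpha>0$ such that $f(x)=c_\alpha N^{-\alpha}\cos(2\pi Nx_1)$ lies in $\cH^\alpha$ for all $N\in\bN$. By Corollary \ref{fourier}, every $\phi\in\NN(L,K)$ satisfies
\[
\|f-\phi\|_{C([0,1]^d)}\ge\frac{c_\alpha}2N^{-\alpha}-C_0K|\cos\pi s|^{-L-1}N^{-s}.
\]
Let $C=\max\{1,4C_0/c_\alpha\}$ and $s>\alpha$. Put $A=(CK|\cos\pi s|^{-L-1})^{1/(s-\alpha)}\ge1$ and $N=\lceil A\rceil$. Then the right side is at least $\frac14c_\alpha(2A)^{-\alpha}$. Take the supremum over $s$.
\end{proof}

\begin{remark}[Optimality of the constant]\label{optimal}
Suppose that the inequality of Theorem \ref{truncation} holds with a constant $\kappa$ for some $s=1+\lambda$. Let $d=1$, $t=n\pi\tan\pi\lambda$ and $N=\lfloor e^t\rfloor$. The function $f(x)=N^{-1}\cos2\pi Nx$ equals $\sum_kN^{-1}\psi(Nx-k)$ with $\psi=\chi\cos(2\pi\,\cdot)$. So the proof of (\ref{level}) gives
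\[
\|f\|_{n+2}\le Cn\,e^{\Lambda_n(t)}\le CnN^\lambda|\cos\pi s|^n .
\]
Proposition \ref{basic}(iv) and the proof of Corollary \ref{fourier} give $1/(2N)\le C_s\|f\|_{n+2}\,\kappa^{n+2}N^{-s}$. Thus $1\le C_s\kappa^2n\,(\kappa|\cos\pi s|)^n$ for all $n\in\bN$, which forces $\kappa\ge1/|\cos\pi s|$.
\end{remark}

\subsection{The exact exponent}\label{sec:exact}

\begin{proof}[Proof of Theorem \ref{main}(3)]
Write $k=\log K$. As a function of $(L,k)$, the quantity $R_\alpha$ is nondecreasing in both variables and homogeneous of degree one.

We first verify (\ref{regimes}). For $\alpha<1$, letting $s\to1$ gives $R_\alpha\le\alpha k/(1-\alpha)$, and near-optimal values of $s$ must tend to $1$ when $L/k\to\infty$. For $\alpha=1$, the inequality $\log\cos x\le-x^2/2$ gives $R_1\ge\pi\sqrt{2Lk}$, and the choice $s=1+\pi^{-1}\sqrt{2k/L}$ matches this asymptotically. For $\alpha>1$, we have $R_\alpha(L,K)/L=R_\alpha(1,e^{k/L})\to R_\alpha(1,1)>0$.

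Next, if we change $L$ by $O(1)$ and $k$ by $o(k)$, then $R_\alpha$ changes by a factor $1+o(1)$, uniformly in $L$. For $L\ge\sqrt k$ this follows from monotonicity and homogeneity. For $L<\sqrt k$ it holds because $R_\alpha\sim\alpha k/(\frac32-\alpha)$ whenever $L=o(k)$. So part (2) gives $\log(1/\cE_\alpha)\le(1+o(1))R_\alpha$ for all $L$, and part (1) gives the reverse inequality for $L\le k^2$.

It remains to prove the reverse inequality for $L>k^2$. Fix $\eta\in(0,1/2)$ and $f\in\cH^\alpha$, and let $K$ be large.

\textbf{Case $\alpha<1$.} The error is nonincreasing in $L$. By (\ref{regimes}), depth $\lfloor k^2\rfloor$ already gives the required exponent.

\textbf{Case $\alpha>1$.} Let $\tau=R_\alpha(1,1)/\alpha$, $n=L-2$ and $t_*=(1-\eta)n\tau$. The function $g_1$ in (\ref{level}) is strictly convex, with $g_1(0)=0$ and $g_1(\tau)\le0$. Hence $g_n(t)=ng_1(t/n)\le-c_\eta t$ on $[0,t_*]$.

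Consider a level with $t_j\le t_*$. If $j^2\ge n$, then (\ref{level}) gives $\|f_j\|_L\le C(1+j)^{3/2}e^{-c_\eta t_j}$. If $j^2<n$, we use (\ref{level}) with $j^2$ in place of $n$, and (\ref{gauss}) gives $\|f_j\|_L\le C(1+j)^{3/2}2^{j(1-\alpha)}$. So $\|\sum_{t_j\le t_*}f_j\|_L\le C_\eta<K$, and $\cE_\alpha(L,K)\le Ce^{-\alpha t_*}$.

\textbf{Case $\alpha=1$.} Let $n=\lfloor(1-\eta)L\rfloor$. By Proposition \ref{quadratic}, we can choose $m=\lfloor c_\eta\sqrt L\rfloor$ with $m^2\le n$ and $D(2m)+4\le\eta L$. Put $t_*=(1-\eta)\pi\sqrt{2nk}$. By (\ref{gauss}), $B_n(t_*)\le\sqrt{1+k}\,K^{1-\eta}$.

We construct functions $r_i$ on $[0,1]^d$ that are $A_i$-Lipschitz and satisfy $|r_i|\le A_ie^{-im}$. Start with $r_0=f$ and $A_0=\sqrt d$. Given $r_i$, apply Lemma \ref{local} with $t=im$ to the restriction of $r_i/A_i$ to a maximal $e^{-(i+1)m}$-separated subset of the cube. Let $G_i$ be the resulting extension. Then $r_{i+1}=r_i-A_iG_i$ vanishes on that subset, so it has the required properties with $A_{i+1}=(1+C)A_i$.

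Stop at $b=\lceil t_*/m\rceil\le C_\eta\sqrt k$. Then $\log A_b\le C_\eta\sqrt k$, and
\[
\|f-r_b\|_L\le\sum_{i<b}A_i\|G_i\|_L\le C_\eta\,bA_b\sqrt{1+k}\,K^{1-\eta}<K .
\]
Therefore $\cE_1(L,K)\le A_be^{-t_*}=e^{-(1-o(1))t_*}$.

In the last two cases, compare with (\ref{regimes}) and let $\eta\to0$.
\end{proof}

\section{Application to generative adversarial networks}\label{sec:GAN}

For probability measures $\mu,\mu'$ on $[0,1]^d$ and a class $\cF$ of scalar functions, let
\[
d_\cF(\mu,\mu')=\sup_{f\in\cF}\big(\bE_\mu f-\bE_{\mu'}f\big).
\]
The class of all $1$-Lipschitz functions gives the Wasserstein distance $\cW_1$. A Wasserstein GAN \cite{WGAN} with a spectrally normalized ReLU discriminator replaces this class by $\cF=\NN(W,L,1)$. The next theorem gives the depth at which the replacement loses only a constant factor.

\begin{theorem}\label{critic}
Let $\cF=\NN(W,L,1)$ and $0<\epsilon\le1/e$. If $L\ge C\log^2(1/\epsilon)$ and $W\ge C\epsilon^{-2d}$, then
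\[
d_\cF(\mu,\mu')\le\cW_1(\mu,\mu')\le3\,d_\cF(\mu,\mu')+8\epsilon\qquad\text{for all }\mu,\mu' .
\]
Conversely, let $A\ge1$ and let $\epsilon$ be small enough in terms of $A$. If $\cW_1\le A(d_\cF+\epsilon)$ for all $\mu,\mu'$, then $L\ge c_A\log^2(1/\epsilon)$, whatever the width.
\end{theorem}
\begin{proof}
The first inequality holds because $\cF$ consists of $1$-Lipschitz functions. Let $f$ be $1$-Lipschitz. By Propositions \ref{quadratic} and \ref{basic}(iv), some $\phi\in3\cF$ agrees with $f$ on a maximal $\epsilon$-separated subset of the cube. Then $|f-\phi|\le4\epsilon$ on the cube, which gives the second inequality.

For the converse, let $\mu,\mu'$ have densities $1\pm\cos2\pi Nx_1$, where $N=\lfloor1/(4\pi A\epsilon)\rfloor$. The test function $\cos(2\pi Nx_1)/(2\pi N)$ shows that $\cW_1\ge1/(2\pi N)$. Hence $d_\cF\ge1/(4\pi AN)$. On the other hand, Corollary \ref{fourier} with $s=1+1/(4\sqrt{L+1})$ gives $d_\cF\le CN^{-s}$. Thus $\log N\le4\sqrt{L+1}\,\log(CA)$.
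\end{proof}

Let $\widehat\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu$. Let $\zeta$ be a source distribution and let $\cG$ be any class of generators with values in $[0,1]^d$. Suppose that the estimator $\widehat g\in\cG$ satisfies
\[
d_\cF(\widehat\mu_n,\widehat g_\#\zeta)\le\inf_{g\in\cG}d_\cF(\widehat\mu_n,g_\#\zeta)+\epsilon_{\rm opt}.
\]

\begin{corollary}\label{gan}
Let $d\ge3$ and $\cF=\NN(W,L,1)$ with $W\ge Cn^2$ and $L\ge C\log^2n$. Then
\[
\bE\,\cW_1(\mu,\widehat g_\#\zeta)\le3\inf_{g\in\cG}\cW_1(\mu,g_\#\zeta)+3\epsilon_{\rm opt}+Cn^{-1/d}.
\]
\end{corollary}
\begin{proof}
Take $\epsilon=n^{-1/d}/e$. Theorem \ref{critic} and the triangle inequality give
\[
\cW_1(\mu,\widehat g_\#\zeta)\le4\,\cW_1(\mu,\widehat\mu_n)+3\inf_{g\in\cG}\cW_1(\mu,g_\#\zeta)+3\epsilon_{\rm opt}+8\epsilon .
\]
For $d\ge3$ one has $\bE\,\cW_1(\mu,\widehat\mu_n)\le Cn^{-1/d}$ \cite{FG}.
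\end{proof}

\begin{remark}
The rate $n^{-1/d}$ also appears in \cite{JWY}. There the discriminator has norm of order $n^{(d+1)/d}$, and this factor multiplies the error of the generator. The generators are therefore assumed to approximate every empirical measure of $n$ points arbitrarily well. Corollary \ref{gan} needs no assumption of this kind.
\end{remark}

\section{Conclusions and future work}\label{sec:end}

We have found the exponent of the approximation error of spectrally constrained ReLU networks on H\"older classes, for every dimension and every relation between the depth and a large norm budget. It is governed by the norm of the ReLU on Sobolev spaces of order between $1$ and $3/2$. The following questions remain open.
\begin{itemize}[parsep=0pt]
\item At fixed depth, the powers of $\log K$ in our two bounds differ by a bounded amount. What is the exact power?
\item Our width bound is polynomial in $K/\cE_\alpha$ with an exponent proportional to $d$, and we have not optimized it. How does (\ref{R}) change when the width is limited as well?
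\item Inequality (\ref{angle}) also bounds the Sobolev norm of the leaky ReLU and of the absolute value. We do not have a matching analogue of Lemma \ref{cascade} for these activations, or for other operator norms.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Anil} C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem{WGAN} M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\bibitem{BFT} P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{BM} G. Bourdaud and Y. Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97 (1991), 351--360.
\bibitem{CS} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
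\bibitem{Cisse} M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin and N. Usunier. Parseval networks: improving robustness to adversarial examples. \emph{ICML}, 2017.
\bibitem{Depth} \emph{Depth bounds for 1-Lipschitz neural networks}. Preprint, arXiv:2612.49038.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.
\bibitem{Goujon} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.
\bibitem{HFRP} S. Huang, L. Fiorito, L. Rosasco and T. Poggio. Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608, 2026.
\bibitem{Huster} T. Huster, C.-Y. J. Chiang and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. \emph{ECML PKDD 2018 Workshops}, 2019.
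\bibitem{JWY} Y. Jiao, Y. Wang and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.} 65 (2023), 249--278.
\bibitem{Krivine} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris S\'er. A} 284 (1977), 445--446.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.
\bibitem{Maiale} F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.
\bibitem{Meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{Miyato} T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.
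\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{MN} R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
\bibitem{Richter} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM} 3 (1957), 147--162.
\bibitem{SCHW} J. Shi, Z. Chen, J. Huang and H. Wang. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979, 2026.
\bibitem{YZ} Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \emph{Constr. Approx.} 62 (2025), 329--360.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017), 103--114.
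\end{thebibliography}
\end{document}
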